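# THE SHARP FINITE FORM OF THE DIACONIS–FREEDMAN THEOREM FOR EXCHANGEABLE KERNELS ON FINITE STATE SPACES

Claude

*Autonomous unpublished manuscript*

SUMMARY. Diaconis and Freedman represented an infinite process with prescribed conditional laws, given its sufficient statistics, as a mixture of extreme points. The extreme points are almost sure weak limits of the conditional laws. A finite form of their theorem is proved here when the state space is finite and the conditional laws are exchangeable. For every consistent statistic and every value of it, the conditional law of $k$ out of $n$ observations is within $Ck/n$ of a single extreme point in variation norm, where $C$ depends on the model. The order $k/n$ is exact, for $2\le k\le n$, in every such model with infinitely many extreme points. The upper bound extends to exchangeability within finitely many types. Examples show that it can fail if finiteness or symmetry is dropped.

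## 1. Introduction

A coin is tossed $n$ times, and only the number $t$ of heads is reported. If all orders are equally likely, the first $k$ tosses resemble independent tosses of a $t/n$-coin, with an error of order $k/n$ (Diaconis and Freedman, 1980). This finite form of de Finetti's theorem holds for every $t$ and requires no infinite sequence. The usual theorem follows from it as $n\to\infty$.

Diaconis and Freedman (1984, Theorem 1.1) extended de Finetti's theorem to general sufficient statistics on Polish spaces; see also Dynkin (1978). They showed that the conditional laws converge weakly, almost surely, to extreme points, and that every process in the model is a unique mixture of these. Their theorem gives no rate, and does not cover exceptional values of the statistic or finite sequences. In their Remark 2.5 they point out the absence of a general finite theory.

For statistics with values in commutative semigroups, the extreme points have been described by Lauritzen (1975, 1988), Ressel (1985), and Vershik and Malyutin (2018). Finite forms have been found one family at a time: see Diaconis and Freedman (1980, 1987), Zaman (1986), and Diaconis, Eaton and Lauritzen (1992).

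The closest results concern sums. Diaconis and Freedman (1988) obtained the rate $k/n$, uniformly in the value of the sum, for smooth one-parameter exponential families with uniformly bounded standardized fourth moments. On a finite state space that moment condition fails near the ends of the parameter range. Csiszár (1984) and Dembo and Zeitouni (1996) treat vector sums under a fixed constraint. For the uniform law on $\{0,\dots,d-1\}^n$ given the sum, Singh and Cerf (2026) give a bound of order $k^2/n$ when $k\ll\sqrt n$. In another direction, Zeiss et al. (2026) prove a de Finetti theorem with rate $n^{-1/2}$ that respects affine constraints. The constraints imposed by sufficiency are in general nonlinear.

This paper treats all exchangeable models on a finite state space at once. The statistic need not be a sum, and the conditional laws need not come from any single process. Several types of observation will be allowed, as in de Finetti (1938).

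Let $S_1,\dots,S_r$ be disjoint nonempty finite sets. Their union $S$ has $s$ elements, called *letters*. The $i$-th observation $X_i$ has a fixed type $\tau(i)\in\{1,\dots,r\}$ and takes values in $S_{\tau(i)}$. Every type is assumed to occur infinitely often. Write $n_j$ for the number of $i\le n$ of type $j$. A *word* of length $n$ is a possible value of $(X_1,\dots,X_n)$.

For $n\ge1$, let $T_n$ be any function on words of length $n$, and let $D_n$ be a nonempty set of its values. For $t\in D_n$, let the *kernel* $Q_{n,t}$ be a probability on these words. Three conditions are imposed.

(1.1) $Q_{n,t}\{T_n=t\}=1$.

(1.2) If $Q_{n+1,t}\{T_n=t',\,X_{n+1}=y\}>0$, then $t'\in D_n$, and the conditional law of $(X_1,\dots,X_n)$ on this event is $Q_{n,t'}$.

(1.3) $Q_{n,t}$ is invariant under permutations of the indices that preserve type.

The first two are conditions (1.1) and (1.3) of Diaconis and Freedman (1984), with sets $D_n$ as in their Section 3. When $r=1$, the third is exchangeability.

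Let $M_Q$ be the set of laws of $X_1,X_2,\dots$ under which, for each $n$, $T_n\in D_n$ almost surely and $Q_{n,t}$ is the conditional law of $(X_1,\dots,X_n)$ given $T_n=t$. Suppose $p=(p_a)_{a\in S}$ restricts to a probability on each $S_j$. Let $P_p$ make the observations independent, with $P_p\{X_i=a\}=p_a$ for $a\in S_{\tau(i)}$. Put
$$\Theta=\{p:P_p\in M_Q\}.$$
This set is defined by polynomial equations, so it is compact. For the coin, $r=1$, $T_n$ counts the heads, and $\Theta$ is a copy of $[0,1]$.

For a finite set $I$ of indices, let $\|P-P'\|_I$ be the variation distance between the two laws of $(X_i)_{i\in I}$, that is, the sum of the absolute differences of their masses. Write $\|\cdot\|_k$ when $I=\{1,\dots,k\}$. For $I\subset\{1,\dots,n\}$, put
$$\varepsilon_n(I)=\sum_{i\in I}\frac1{n_{\tau(i)}}.$$
With one type, $\varepsilon_n(I)=|I|/n$.

**Theorem 1.1:** *Let $S$ be finite, and assume* (1.1–3). *There are a constant $C$ and points $p(n,t)\in\Theta$ such that*
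$$\|Q_{n,t}-P_{p(n,t)}\|_I\le C\,\varepsilon_n(I)$$
*for all $n$, all $t\in D_n$, and all $I\subset\{1,\dots,n\}$. The constant depends only on the state spaces, the types, and the supports of the kernels. It does not depend on the probabilities assigned within those supports.*

**Corollary 1.1:** *Under the same assumptions:*

(a) *Let $P$ be a law for $(X_1,\dots,X_n)$ which is a mixture of the $Q_{n,t}$; it need not extend to a longer sequence. Then the probability $P^*=\sum_tP\{T_n=t\}P_{p(n,t)}$ is in $M_Q$, and $\|P-P^*\|_I\le C\varepsilon_n(I)$ for all $I$.*

(b) *Each member of $M_Q$ is a unique mixture of the $P_p$, $p\in\Theta$. These are the extreme points of $M_Q$.*

(c) *For every choice of $t_n\in D_n$, every weak limit point of $Q_{n,t_n}$ is an extreme point of $M_Q$.*

Part (b) is the known representation, recovered here from the finite form. Part (c) removes the exceptional set: all limits are extreme.

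The rate cannot be improved, even if mixtures are allowed as approximations. Put
$$\delta(n,k)=\sup_{t\in D_n}\ \inf_{P\in M_Q}\|Q_{n,t}-P\|_k .$$

**Theorem 1.2:** *Let $S$ be finite and $r=1$, and assume* (1.1–3). *If $M_Q$ has infinitely many extreme points, there is a constant $C_0>0$, depending on the model, such that*
$$C_0\,k/n\le\delta(n,k)\le C\,k/n\qquad\text{for all }2\le k\le n.$$

Section 2 has examples and counterexamples. Section 3 shows that for lattice sums, $p(n,t)$ may be taken to be the maximum likelihood estimate. The results stated above are proved in Section 4.

## 2. Examples and remarks

There is one type throughout this section. Say the kernels are *uniform* if $Q_{n,t}$ is uniform on $\{T_n=t\}$ for every attainable $t$. Uniform kernels satisfy (1.2) if $T_{n+1}$ is a function of $T_n$ and $X_{n+1}$. They satisfy (1.3) if $T_n$ is symmetric.

*Example 2.1:* Let $T_n$ be the vector of counts, with uniform kernels. Then $\Theta$ is the whole simplex, and Theorem 1.1 is due to Diaconis and Freedman (1980), with $C=2s$. Their result approximates any exchangeable kernel by a mixture of i.i.d. laws, namely those of the empirical distributions. For a coarser statistic this mixture is usually outside $M_Q$, since an empirical distribution can miss $\Theta$ by a distance of order $n^{-1/2}$.

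*Example 2.2:* Let $S=\{0,\dots,R\}$, and let $T_n$ record the sum and the maximum, with uniform kernels. If $m$ is the largest letter charged by $p\in\Theta$, then $p_ap_m^2=p_{a+1}p_{m-1}p_m$ for $a<m$. So $\Theta$ consists of the truncated geometric laws
$$p_a\propto\theta^{m-a}\quad(0\le a\le m),\qquad \theta\ge0,\quad 0\le m\le R.$$
Here the support is one of the parameters. By Theorem 1.2, the error has exact order $k/n$.

*Example 2.3:* Let $S=\{-2,\dots,2\}$, and let $T_n$ be the sum. For $t\ge0$, let $Q_{n,t}$ be uniform on the nonnegative words with sum $t$. For $t\le0$, use the nonpositive words. Then $\Theta$ consists of two arcs which meet at the point mass at $0$. This is a bounded version of Example 3.3 of Diaconis and Freedman (1984). Theorem 1.1 covers every consistent family in their Section 3 for which the variables are bounded, however it is patched together.

*Example 2.4:* Take the coin-tossing kernels, but only for $D_n=\{0,1\}$. The sole member $P$ of $M_Q$ is concentrated on the zero sequence. Thus $T_n=1$ is impossible for the infinite process. Theorem 1.1 still applies to this value, and in fact $\|Q_{n,1}-P\|_k=2k/n$.

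*Remark 2.1: Finitely many extreme points.* Let $S=\{0,1\}$, and let $T_n$ be the parity of the sum, with uniform kernels. The fair coin is the only extreme point, and $\delta(n,k)=0$ for $k<n$. So the last hypothesis of Theorem 1.2 cannot be omitted.

*Remark 2.2: The constant.* No bound for $C$ in terms of $s$ alone is possible. Take $S=\{0,1,N\}$, the sum, and uniform kernels. If $p\in\Theta$, then $p_1^N=p_0^{N-1}p_N$, so $p_1\le1/2$. But for $n<N$, the kernel $Q_{n,n}$ is concentrated on the word $11\ldots1$. Hence $C\ge N-1$. The proof below uses Dickson's lemma, and gives no numerical value for $C$.

*Remark 2.3: Infinite state spaces.* Take $S=\{1!,2!,3!,\dots\}$, the sum, and uniform kernels. By Proposition 3.1 of Diaconis and Freedman (1984) and the discussion before it, each extreme point is i.i.d. Its common law is the point mass at $1$, or is proportional to $e^{-\lambda a}$ with $\lambda>0$. Thus $P\{X_1=m!\}\le1/m$ for all $P\in M_Q$. If $m\ge n$, however, the value $t=n\cdot m!$ forces every observation to equal $m!$. So $\delta(n,1)=2$ for all $n$. In particular, there is no uniform finite form in the full generality of the Diaconis–Freedman theorem.

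*Remark 2.4: Symmetry.* Let $S=\{0,1\}$, and let $T_n$ record $X_1$ and the transition counts, with uniform kernels. Then (1.1) and (1.2) hold, but (1.3) fails. One of the kernels is uniform on the words
$$0^a1^b0^{3-a}1^{n-3-b},\qquad a\in\{1,2\},\quad1\le b\le n-4,$$
where exponents denote repetition. As $n\to\infty$, it converges to the average of the point masses at $0111\ldots$ and $0011\ldots$. Both point masses are in $M_Q$, so the limit is not extreme. Nor is it i.i.d. Thus Theorem 1.1 and Corollary 1.1(c) both fail.

## 3. Lattice sums as sufficient statistics

Some notation will be needed from now on. Let $\mathbb N=\{0,1,\dots\}$. For $z\in\mathbb R^S$, let $|z|=\sum_a|z_a|$, and let $z^+,z^-$ be the positive and negative parts. The *block sums* of $z$ are its sums over $S_1,\dots,S_r$. Say $z$ *conforms* to $z'$ if $z_az'_a>0$ whenever $z_a\ne0$. For $c\in\mathbb N^S$, write $c!=\prod c_a!$ and $\xi^c=\prod\xi_a^{c_a}$, with $0^0=1$. The *count* of a word is the vector recording how often each letter occurs. A vector has *level* $n$ if it is the count of a word of length $n$.

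Return to $r$ types. Fix $h:S\to\mathbb Z^d$ and positive weights $w_a$. Let $T_n=\sum_{i\le n}h(X_i)$, let $D_n$ be its range, and let $Q_{n,t}\{x\}$ be proportional to $\prod_i w_{x_i}$ on $\{T_n=t\}$. Conditions (1.1–3) hold.

*Example 3.1:* If $S$ is the set of cells of a contingency table and $T_n$ is a collection of margins, this is a log-linear model.

*Example 3.2:* If the types are $r$ integer covariate vectors, the responses are zero or one, and $h$ is response times covariate, this is logistic regression. The design may be arbitrarily unbalanced.

Let $\mathcal E$ be the closure of the family $p_a\propto w_ae^{\lambda\cdot h(a)}$, $\lambda\in\mathbb R^d$, normalized on each $S_j$. Then $\mathcal E\subset\Theta$. As $\lambda$ varies, the mean of $T_n$ fills the relative interior of the convex hull of $D_n$ (Barndorff-Nielsen, 1978, Chapter 9). By compactness, for each $t\in D_n$ there is a $\hat p\in\mathcal E$ under which $T_n$ has mean $t$. Such a $\hat p$ is an extended maximum likelihood estimate.

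**Theorem 3.1:** *For finite $S$ and $h:S\to\mathbb Z^d$, there is a constant $C$, not depending on $w$, such that*
$$\|Q_{n,t}-P_{\hat p}\|_I\le C\varepsilon_n(I)$$
*for all $n$, all $t\in D_n$, and all $I\subset\{1,\dots,n\}$.*

In the setting of Singh and Cerf (2026), this replaces $k^2/n$ by $k/n$ and removes the restriction $k\ll\sqrt n$. With $I$ a single index, it shows that conditional expected counts and fitted counts differ by a bounded amount, however sparse the table. For earlier comparisons of these two quantities, see Takayama, Kuriki and Takemura (2018) and Mano (2025).

Let $A$ be the linear map sending $z$ to $\sum_az_ah(a)$ together with the block sums of $z$. Consider the equations
$$(\xi/w)^{z^+}=(\xi/w)^{z^-}\quad\text{for all integer }z\in\ker A,\tag{3.1}$$
where division is coordinatewise.

**Lemma 3.1:** *There is a constant $C_A$, depending only on $A$, such that any two nonnegative solutions of* (3.1) *satisfy $|\xi-\xi'|\le C_A|A(\xi-\xi')|$.*

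*Proof:* The vectors conforming to $\xi-\xi'$ form a closed rational cone. If this cone meets $\ker A$ outside the origin, it does so at an integer vector $z\neq0$. The block sums of $z$ vanish, so $z^+$ and $z^-$ are both nonzero. Then
$$(\xi/w)^{z^+}>(\xi'/w)^{z^+}=(\xi'/w)^{z^-}>(\xi/w)^{z^-},$$
contrary to (3.1). So $|Ay|$ has a positive minimum over the vectors $y$ of the cone with $|y|=1$. Only finitely many cones can occur. □

*Proof of Theorem 3.1:* First, every $p\in\Theta$ satisfies (3.1). Given $z$, choose $e\in\mathbb N^S$ supported on $\{a:p_a>0\}$ so that $z^++e$ has a level. This is possible because every type occurs infinitely often. Words with counts $z^++e$ and $z^-+e$ have the same statistic, so $(p/w)^{z^++e}=(p/w)^{z^-+e}$. Now cancel $(p/w)^e$.

Take $p=p(n,t)$ from Theorem 1.1, whose constant does not depend on $w$. For $a\in S_j$, put $\xi_a=n_jp_a$ and $\xi'_a=n_j\hat p_a$. Both vectors satisfy (3.1). Let $\mu$ be the expected count under $Q_{n,t}$. Theorem 1.1, applied to single indices, gives $|\xi-\mu|\le rC$. Also $A\mu=A\xi'$. So Lemma 3.1 bounds $|\xi-\xi'|$ by a constant. Finally,
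$$\|P_p-P_{\hat p}\|_I\le|\xi-\xi'|\,\varepsilon_n(I),$$
because variation distance is subadditive over the factors of a product. □

## 4. Mathematical appendix

Theorem 1.1 will be derived from a theorem about counts. A *count system* consists of a nonempty set $\mathcal A\subset\mathbb N^S$, an equivalence relation $\sim$ on $\mathcal A$, and positive numbers $\rho(c,c')$ defined for $c\sim c'$. The following are required, for all $e\in\mathbb N^S$.

(4.1) If $c\in\mathcal A$ and $e\le c$, then $e\in\mathcal A$.

(4.2) If $c\sim c'\sim c''$, then $|c|=|c'|$ and $\rho(c,c')\rho(c',c'')=\rho(c,c'')$.

(4.3) If $c\sim c'$ and $c+e\in\mathcal A$, then $c'+e\in\mathcal A$, $c+e\sim c'+e$, and $\rho(c+e,c'+e)=\rho(c,c')$.

Each equivalence class $F$ is finite, and carries a unique probability $\pi$ with
$$\pi(c)\,c!=\rho(c,c')\,\pi(c')\,c'!\qquad(c,c'\in F).\tag{4.4}$$
Let $Y$ have law $\pi$, and put $\mu=EY$. Let $V$ be the set of $\xi\in[0,\infty)^S$ such that
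$$\xi^c=0\ \text{ for }c\notin\mathcal A,\qquad \xi^c=\rho(c,c')\,\xi^{c'}\ \text{ for }c\sim c'.$$

**Theorem 4.1:** *For any count system there are constants $C_1,C_2,\dots$ and $K$, depending only on $\mathcal A$ and $\sim$, such that for every class $F$:*

(a) *$\|Y_a-\mu_a\|_{L^\ell}\le C_\ell\sqrt{\mu_a+1}$ for all $a\in S$ and $\ell=1,2,\dots$;*

(b) *some $\xi\in V$ satisfies $|\xi_a-\mu_a|\le K$ for all $a\in S$.*

Part (a) is proved by moving two independent copies of $Y$ toward each other. Part (b) then follows from moment inequalities and a separation argument. Until Theorem 4.1 is proved, no constant depends on $F$ or $\rho$.

Dickson's lemma will be used in two forms. Every subset of $\mathbb N^d$ has finitely many minimal elements, and every infinite subset contains an infinite increasing sequence. The first lemma is a version of the theorem of Eilenberg and Schützenberger (1969) that congruences on $\mathbb N^d$ are semilinear. The proof follows Hirshfeld (1994), with signs tracked as in Graver (1975).

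**Lemma 4.1:** *There is a positive integer $\Delta$ such that every pair $c\sim c'$ can be written as*
$$c=g+\sum_lu_l,\qquad c'=g'+\sum_lv_l,$$
*with all terms in $\mathbb N^S$, where*

(i) *$|g|,|g'|,|u_l|,|v_l|\le\Delta$;*

(ii) *$g\sim g'$, $\ g+u_l\sim g+v_l$, $\ g'+u_l\sim g'+v_l$, and $\rho(g+u_l,g+v_l)=\rho(g'+u_l,g'+v_l)$;*

(iii) *$g-g'$ and all the $u_l-v_l$ conform to $c-c'$.*

*Proof:* Extend $\sim$ to an equivalence $\equiv$ on $\mathbb N^S$ by making the complement of $\mathcal A$ a single class. By (4.1) and (4.3), $\equiv$ is preserved when the same vector is added to both sides. To a triple $\gamma=(m,y,y')\in(\mathbb N^S)^3$, attach the pair $(m+y,m+y')$. Let $R$ be the set of triples whose pair is equivalent under $\equiv$. For $\gamma\in R$, let $U(\gamma)$ be the set of triples lying above some nonzero triple $\sigma$ with $\gamma+\sigma\in R$.

If $\gamma\le\gamma'$ are both in $R$, then $U(\gamma)\subset U(\gamma')$. To see this, suppose $\gamma+\sigma\in R$. Let the pairs of $\gamma$, $\sigma$ and $\gamma'-\gamma$ be $(g,g')$, $(u,v)$ and $(e,e')$. Then
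$$g+u+e\equiv g'+v+e\equiv g+v+e\equiv g'+v+e',$$
so $\gamma'+\sigma\in R$.

Call $\gamma\in R$ *basic* if no smaller element of $R$ has the same $U$. There are only finitely many basic triples. Otherwise there would be an infinite increasing sequence of them, along which $U$ increases strictly. This is impossible, because the union of these upward closed sets has finitely many minimal elements.

Given $\gamma^*\in R$, choose a basic $\gamma\le\gamma^*$ with $U(\gamma)=U(\gamma^*)$. Suppose $\gamma'\in R$ lies between them and differs from $\gamma^*$. Then $\gamma^*-\gamma'\in U(\gamma')=U(\gamma)$, so $\gamma^*-\gamma'$ lies above a minimal element $\sigma$ of this set. By minimality in $U(\gamma')$, we have $\gamma'+\sigma\in R$. Starting at $\gamma$ and repeating this step gives $\gamma^*=\gamma+\sum_l\sigma_l$, with every $\sigma_l$ minimal in $U(\gamma)$. Only finitely many triples can appear as $\gamma$ or $\sigma_l$.

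Apply this to $\gamma^*=(c\wedge c',(c-c')^+,(c-c')^-)$. Let $(g,g')$ and $(u_l,v_l)$ be the pairs of $\gamma$ and $\sigma_l$. Then (i) and (iii) hold. The vectors $g$ and $g+u_l$ lie below $c$, so they are in $\mathcal A$. Hence $g\sim g'$ and $g+u_l\sim g'+v_l$. By (4.3), the four vectors $g+u_l$, $g'+u_l$, $g+v_l$, $g'+v_l$ are equivalent, and
$$\rho(g+u_l,g'+u_l)=\rho(g,g')=\rho(g+v_l,g'+v_l).$$
Now (4.2) gives (ii). □

For $b\in\mathbb N^S$, define a norm by $[z]_b^2=\sum_az_a^2/(b_a+1)$. Note that $[z]_b\le|z|$. Let $G$ be the number of integer vectors $\zeta$ with $|\zeta|\le2\Delta$. For $c\sim c'$, put
$$\lambda(c,c')=\big([c-c']_{c+c'}-2\Delta\big)/G.$$

**Lemma 4.2:** *If $Y'$ is an independent copy of $Y$, then $Ee^{\lambda(Y,Y')}\le G+e^{4+8\Delta}$.*

*Proof:* Call $(c,c')\in F\times F$ *far* if $\lambda=\lambda(c,c')\ge4+8\Delta$. Each far pair will be mapped to a pair which is at least $e^\lambda$ times as likely.

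Put $b=c+c'$ and $z=c-c'$, and decompose the pair by Lemma 4.1. Let $N_\zeta$ be the number of $l$ with $u_l-v_l=\zeta$. By the triangle inequality, some $\zeta$ has $N_\zeta[\zeta]_b\ge\lambda$. Fix such a $\zeta$, and put $m=\lceil1/[\zeta]_b\rceil$. Then
$$1\le m[\zeta]_b\le1+2\Delta,\qquad\text{so}\qquad 4m\le N_\zeta .$$
Choose $m$ indices $l$ with $u_l-v_l=\zeta$. For these indices, one at a time, replace $u_l$ by $v_l$ in $c$, and $v_l$ by $u_l$ in $c'$. The result is the pair
$$f=c-m\zeta,\qquad f'=c'+m\zeta.$$
By (ii) and (4.3), both vectors remain in $F$, and the two factors $\rho$ cancel at every step. Thus $\rho(c,f)\rho(c',f')=1$, and (4.4) gives
$$\frac{\pi(f)\pi(f')}{\pi(c)\pi(c')}=\frac{c!\,c'!}{f!\,f'!}.\tag{4.5}$$

Consider coordinate $a$. By (iii), $|z_a|\ge N_\zeta|\zeta_a|$, and the map transfers $m|\zeta_a|$ units from the larger entry to the smaller. Transfer them singly. A transfer from $(\alpha,\beta)$ to $(\alpha-1,\beta+1)$ contributes to (4.5) the factor
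$$\frac{\alpha}{\beta+1}=\frac{b_a+1+y}{b_a+1-y}\ge\exp\frac{2y}{b_a+1},$$
where
$$y=\alpha-\beta-1\ge|z_a|-2m|\zeta_a|\ge N_\zeta|\zeta_a|/2.$$
Multiplying over transfers and coordinates shows that (4.5) is at least $\exp(mN_\zeta[\zeta]_b^2)\ge e^\lambda$.

The map is at most $G$-to-one. Indeed, $(f,f')$ determines $b$, and then $\zeta$ determines $m$ and $(c,c')$. So the far pairs contribute at most $G$ to the expectation. The other pairs contribute at most $e^{4+8\Delta}$. □

*Proof of Theorem 4.1(a):* By Lemma 4.2, every moment of $W=[Y-Y']_{Y+Y'}$ is bounded uniformly in $F$. Also $|Y_a-Y_a'|\le W(Y_a+Y_a'+1)^{1/2}$. Put $\sigma=\|Y_a-\mu_a\|_{L^\ell}$. The inequalities of Jensen and Schwarz give
$$\sigma\le\|Y_a-Y'_a\|_{L^\ell}\le\|W\|_{L^{2\ell}}\,(2\sigma+2\mu_a+1)^{1/2}.$$
Solving this quadratic inequality proves (a). □

The next lemma compares mixed moments with products of means. It is important that each mean is shifted only by a constant, although the means may have very different sizes.

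**Lemma 4.3:** *Given positive integers $H$ and $N'$, the following holds for all sufficiently large $K$. For every class $F$ and every $u\in\mathbb N^S$ with $|u|\le H$,*
$$\prod_a(\mu_a-K)_+^{u_a}\le E\prod_a(Y_a-N')_+^{u_a},\qquad EY^u\le\prod_a(\mu_a+K)^{u_a}.$$

*Proof:* Assume $m=|u|>0$. List the letters of $u$, with multiplicity, as $a_1,\dots,a_m$. Put $\nu_a=\mu_a+1$, $\nu_*=\min_l\nu_{a_l}$, and $\eta_l=(Y_{a_l}-\mu_{a_l})/\nu_{a_l}$. Then $E\eta_l=0$. By part (a) and Hölder's inequality, a product of two or more $\eta_l$ has expectation $O(1/\nu_*)$. Therefore
$$EY^u\le\nu^uE\prod_l(1+\eta_l)\le\nu^u(1+C'/\nu_*).$$
The second assertion follows, since $\prod_a(\mu_a+K)^{u_a}\ge\nu^u\big(1+(K-1)/\nu_*\big)$.

For the first assertion, note that all real $y_1,\dots,y_m$ satisfy
$$\prod_l(1+y_l)_+\ge1+\sum_ly_l-2^m\sum_ly_l^2 .$$
If every $|y_l|\le1$, this follows by expanding the product. Otherwise the right side is at most zero. Take $y_l=\eta_l-(N'+1)/\nu_{a_l}$. Both $Ey_l$ and $Ey_l^2$ are $O(1/\nu_*)$, so
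$$E\prod_a(Y_a-N')_+^{u_a}\ge\nu^u(1-C''/\nu_*)_+ .$$
On the other hand, $\prod_a(\mu_a-K)_+^{u_a}\le\nu^u(1-K/\nu_*)_+$. □

Points of $V$ will now be described by lattices and characters, in the manner of Eisenbud and Sturmfels (1996). Call $B\subset S$ *free* if every vector of $\mathbb N^S$ supported in $B$ belongs to $\mathcal A$. For such a $B$, let $\bar B\supset B$ be the union of the supports of all vectors equivalent to a vector supported in $B$. Put
$$L_B=\{e-e':e\sim e',\text{ both supported in }\bar B\}.$$
Write $1_B$ for the indicator vector of $B$.

**Lemma 4.4:** *Let $B$ be free.*

(a) *$\bar B$ is free. If $e\sim e'$ and $e$ is supported in $\bar B$, so is $e'$.*

(b) *$L_B$ is a group, and $\chi(e-e')=\log\rho(e,e')$ is a well-defined homomorphism on it.*

(c) *If $z\in L_B$, then $z^++N1_B\sim z^-+N1_B$ for all large $N$.*

(d) *If $\xi\ge0$ has support exactly $\bar B$, and $\sum_{a\in\bar B}z_a\log\xi_a=\chi(z)$ for all $z\in L_B$, then $\xi\in V$.*

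*Proof:* Let $e$ be supported in $\bar B$. Then
$$\text{for all large }N\text{ there is an }f\ge e\text{ with }f\sim N1_B.\tag{4.6}$$
To prove this, choose for each $a\in\bar B$ a pair $u^{(a)}\sim v^{(a)}$, with $u^{(a)}$ supported in $B$ and $v^{(a)}_a\ge1$. Take $N$ so large that $N1_B\ge\sum_ae_au^{(a)}$. Using (4.3), replace these copies of $u^{(a)}$ in $N1_B$ by $v^{(a)}$, one at a time.

By (4.6) and (4.1), $e\in\mathcal A$. If $e\sim e'$, then $e'+(f-e)\sim f\sim N1_B$, so $e'$ is supported in $\bar B$. This proves (a).

For (b), let $e\sim e'$ and $f\sim f'$ be supported in $\bar B$. Then $e+f\sim e'+f\sim e'+f'$, and
$$\rho(e+f,e'+f')=\rho(e,e')\rho(f,f').$$
If $e-e'=f-f'$, the same identity with $f$ and $f'$ interchanged gives $\rho(e,e')=\rho(f,f')$. So $\chi$ is well defined and additive.

For (c), write $z=e-e'$. By (4.6), choose $f\ge e\wedge e'$ with $f\sim N1_B$. Then
$$z^++N1_B\sim z^++f\sim z^-+f\sim z^-+N1_B.$$

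For (d), a vector $c\notin\mathcal A$ is not supported in $\bar B$, so $\xi^c=0$. If $c\sim c'$, then by (a) both or neither are supported in $\bar B$. In the first case the required equation is the hypothesis. In the second, both sides vanish. □

Let $\mathcal L_B$ be the real span of $L_B$, and extend $\chi$ linearly to it. The intersection of $\mathcal L_B$ with any closed orthant is a rational polyhedral cone, so it is generated by finitely many elements of $L_B$. Let $Z_B$ collect these generators over all orthants. The finite sets $Z_B$ do not depend on $\rho$.

Fix a positive integer $H$ with $|z^+|=|z^-|\le H$ for all free $B$ and all $z\in Z_B$. Fix a positive integer $N$ for which Lemma 4.4(c) holds for all these $B$ and $z$. Take $N$ also to exceed every coordinate of every minimal element of $\mathbb N^S\setminus\mathcal A$. Then $N1_B\in\mathcal A$ implies that $B$ is free. Put
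$$N'=\Delta(1+sN)+H.$$

**Lemma 4.5:** *Suppose $F$ contains a vector $c^*\ge N1_B$. Then $B$ is free, and for each $z\in Z_B$,*
$$E\prod_a(Y_a-N')_+^{z_a^+}\le e^{\chi(z)}\,EY^{z^-}.$$

The idea resembles Chen's (1975) identity for the Poisson law. The difficulty is that the move $c\mapsto c-z$ may need letters of $B$ which are absent from $c$. These letters will be produced first, and removed afterward.

*Proof:* Since $N1_B\in\mathcal A$, the set $B$ is free. Let $c\in F$, and decompose $(c,c^*)$ by Lemma 4.1. Choose a set $J$ of at most $sN$ indices such that $e'=g'+\sum_{l\in J}v_l\ge N1_B$. Put $e=g+\sum_{l\in J}u_l$. Then
$$e\le c,\qquad |e|\le\Delta(1+sN),\qquad e\sim e',$$
the last by (ii) and (4.3).

Suppose $c_a\ge N'$ for every $a$ in the support of $z^+$. Then $f=c-e-z^+\ge0$. By (4.3) and Lemma 4.4(c),
$$c=e+z^++f\ \sim\ e'+z^++f\ \sim\ e'+z^-+f\ \sim\ e+z^-+f=c-z.$$
The factors $\rho$ for the first and last steps cancel, so $\rho(c,c-z)=\exp\chi(z)$. Dividing (4.4) by $(c-z^+)!$ gives
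$$\pi(c)\frac{c!}{(c-z^+)!}=\exp\{\chi(z)\}\,\pi(c-z)\frac{(c-z)!}{(c-z^+)!}.$$
The fraction on the left is at least $\prod_a(c_a-N')_+^{z_a^+}$. The fraction on the right is at most $(c-z)^{z^-}$. Sum over the vectors $c$ under consideration, noting that $c\mapsto c-z$ maps them injectively into $F$. The remaining $c$ contribute nothing to the left side of the assertion. □

*Proof of Theorem 4.1(b):* Choose $K$ as in Lemma 4.3. By part (a) and Chebyshev's inequality, $K$ can also be taken so large that $\mu_a>K$ implies $\Pr\{Y_a<N\}<1/s$. Let $B=\{a:\mu_a>K\}$. With positive probability $Y\ge N1_B$, so Lemma 4.5 applies. Together with Lemma 4.3, it gives
$$\prod_a(\mu_a-K)_+^{z_a^+}\le e^{\chi(z)}\prod_a(\mu_a+K)^{z_a^-}\qquad(z\in Z_B).\tag{4.7}$$

Put $\beta_a=\log(\mu_a+K)$ for $a\in\bar B$, and $\alpha_a=\log(\mu_a-K)$ for $a\in B$. For $a\in\bar B\setminus B$, choose real numbers $\alpha_a\le\beta_a$ so that
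$$\sum_{a\in\bar B}(z_a^+\alpha_a-z_a^-\beta_a)\le\chi(z)\tag{4.8}$$
for all $z\in Z_B$. This can be done. If $z^+$ is supported in $B$, then (4.8) is (4.7). For the finitely many other $z$, it holds once the new $\alpha_a$ are sufficiently negative. Both sides of (4.8) are linear on the intersection of $\mathcal L_B$ with each orthant, so (4.8) holds throughout $\mathcal L_B$.

The left side of (4.8) is the minimum of $z\cdot y$ over the box $\alpha\le y\le\beta$ in $\mathbb R^{\bar B}$. As $y$ runs over this box, the functionals $z\mapsto z\cdot y$ form a compact convex subset of the dual of $\mathcal L_B$. By (4.8), $\chi$ cannot be strictly separated from that set. Hence some $y$ in the box has $z\cdot y=\chi(z)$ for all $z\in\mathcal L_B$.

Put $\xi_a=e^{y_a}$ on $\bar B$, and $\xi_a=0$ elsewhere. By Lemma 4.4(d), $\xi\in V$. For $a\in B$, the box gives $|\xi_a-\mu_a|\le K$. For $a\notin B$, the same bound follows from $0\le\mu_a\le K$ and $0\le\xi_a\le\mu_a+K$. □

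Theorem 4.1 is now proved. Two more lemmas connect it with the kernels of Section 1.

**Lemma 4.6:** *Assume* (1.1–3). *There is a count system with the following properties.*

(a) *$\mathcal A$ and $\sim$ are determined by the supports of the kernels.*

(b) *Under each $Q_{n,t}$, the count has the law* (4.4) *on a single class.*

(c) *If $\xi\in V$ has positive block sums, then normalizing $\xi$ on each $S_j$ gives a point of $\Theta$.*

*Proof:* By (1.1), the supports of the kernels are disjoint. By (1.3), $Q_{n,t}\{x\}$ depends only on the count of $x$. If $c$ is the count of a word $x$ in the support of $Q_{n,t}$, put $q(c)=Q_{n,t}\{x\}$, and call $(n,t)$ the *label* of $c$. For all other $c\in\mathbb N^S$, put $q(c)=0$.

Suppose $Q_{n+1,t}\{xy\}>0$, where $y$ is a letter, and let $t'=T_n(x)$. By (1.2), there is a $\theta>0$ such that
$$Q_{n+1,t}\{x'y\}=\theta\,Q_{n,t'}\{x'\}\quad\text{whenever }T_n(x')=t'.\tag{4.9}$$
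In particular, every nonempty prefix of a word in a support is itself in a support.

Now let $u$ and $v$ have the same label. For every $e\in\mathbb N^S$,
$$q(u+e)/q(u)=q(v+e)/q(v),\tag{4.10}$$
and $u+e$ and $v+e$ have the same label when these numbers are positive. Indeed, suppose $q(u+e)>0$. Take words with counts $u$ and $v$. Append to both the same continuation with count $e$, applying (4.9) at each letter. The case $q(v+e)>0$ is symmetric, and otherwise both sides vanish.

Let $\mathcal A$ be the set of $c$ with $q(c+e)>0$ for some $e\in\mathbb N^S$. A *move* replaces $u+f$ by $v+f$, where $u$ and $v$ have the same label and $f\in\mathbb N^S$. Moves preserve block sums, and by (4.10) they preserve $\mathcal A$. For $c,c'\in\mathcal A$, write $c\sim c'$ if they are joined by a chain of moves, possibly empty. By (4.10), there is then a unique $\rho(c,c')>0$ such that
$$q(c+e)=\rho(c,c')\,q(c'+e)\quad\text{for all }e\in\mathbb N^S.$$
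Properties (4.1–3) and (a) follow directly from these definitions.

A vector of level $n$ in $\mathcal A$ has $q>0$, by the observation about prefixes. Two such vectors are equivalent exactly when their labels agree, and then $\rho(c,c')=q(c)/q(c')$. There are $\prod_jn_j!/c!$ words with count $c$. This proves (b).

For (c), the normalized vector $p$ is still in $V$, since equivalent vectors have equal block sums. Under $P_p$, a word with count $c$ has probability $p^c$. This vanishes off the supports of the kernels, and is proportional to $Q_{n,t}$ on the support of $Q_{n,t}$. So $P_p\in M_Q$. □

Suppose all $n_j$ are positive. For a vector $c\ge0$ with block sums $n_1,\dots,n_r$, put $\bar c_a=c_a/n_j$ for $a\in S_j$.

**Lemma 4.7:** *Let $Q$ be a law on words of length $n$ which is invariant under permutations preserving type. Suppose its count $Y$ has mean $\mu$, and $\operatorname{var}Y_a\le\kappa(\mu_a+1)$ for all $a$. Then*
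$$\|Q-P_{\bar\mu}\|_I\le s(6+3\kappa)\,\varepsilon_n(I).$$

*Proof:* Write $\varepsilon=\varepsilon_n(I)$. Theorem 4 of Diaconis and Freedman (1980) concerns an urn of $n$ balls in at most $s$ colors. It says that the laws of $k$ draws with and without replacement are within $2sk/n$ in variation distance. Given $Y$, the observations of the different types are drawn without replacement from independent urns. Hence
$$\|Q-EP_{\bar Y}\|_I\le2s\varepsilon.$$

To avoid small denominators, put $\tilde c_a=(c_a+1)/(n_j+|S_j|)$ for $a\in S_j$. On $S_j$, the probabilities $\tilde c$ and $\bar c$ are within $2s/n_j$. So $\|P_{\tilde c}-P_{\bar c}\|_I\le2s\varepsilon$. Apply this with $c=Y$ and with $c=\mu$. It remains to prove
$$\|EP_{\tilde Y}-P_{\tilde\mu}\|_I\le3s\kappa\varepsilon.\tag{4.11}$$

Fix $Y$, and put $\phi(a)=(Y_a-\mu_a)/(\mu_a+1)$. On the coordinates in $I$, the density of $P_{\tilde Y}$ with respect to $P_{\tilde\mu}$ is
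$$\prod_{i\in I}\big(1+\phi(X_i)\big)=1+\sum_{i\in I}\phi(X_i)+\Psi,$$
which defines $\Psi$. Under $P_{\tilde\mu}$, the $\phi(X_i)$ are independent with mean zero. Let $\sigma_i^2$ be their variances, and $v=\sum_{i\in I}\sigma_i^2$.

If $v\le1$, orthogonality shows that the second moment of $\Psi$ is
$$\prod_{i\in I}(1+\sigma_i^2)-1-v\le e^v-1-v\le v^2.$$
If $v>1$, the triangle inequality bounds the $L^1$ norm of $\Psi$ by $2+\sqrt v$. In both cases that norm is at most $3v$.

Now average over $Y$. The linear term disappears, so the left side of (4.11) is at most $3Ev$. For $i$ of type $j$,
$$E\sigma_i^2=\frac1{n_j+|S_j|}\sum_{a\in S_j}\frac{\operatorname{var}Y_a}{\mu_a+1}\le\frac{s\kappa}{n_j}.$$
This proves (4.11). □

*Proof of Theorem 1.1:* Apply Theorem 4.1 to the count system of Lemma 4.6. Choose $n_0$ so that $n_j>sK$ for all $j$ when $n\ge n_0$.

Let $n\ge n_0$ and $t\in D_n$. Let $\mu$ be the expected count under $Q_{n,t}$, and take $\xi\in V$ from Theorem 4.1(b). The block sums of $\xi$ are within $sK$ of the $n_j$, so they are positive. Normalizing $\xi$ gives a point $p=p(n,t)\in\Theta$ with
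$$\sum_{a\in S_j}|p_a-\bar\mu_a|\le2sK/n_j.$$
By Theorem 4.1(a) and Lemma 4.7,
$$\|Q_{n,t}-P_p\|_I\le s\,(6+3C_2^2+2K)\,\varepsilon_n(I).$$
In particular, $\Theta$ is not empty.

For $n<n_0$, take any $p(n,t)\in\Theta$. Since $\varepsilon_n(I)\ge1/n_0$ for nonempty $I$, it is enough that $C\ge2n_0$. By Lemma 4.6(a), the constant has the stated dependence. □

*Proof of Corollary 1.1:* Part (a) follows by averaging over $t$.

For (b), let $P\in M_Q$. Since $\Theta$ is compact, the $P$-laws of $p(n,T_n)$ have a weak limit point $\nu$. For fixed $I$, $\varepsilon_n(I)\to0$, so (a) gives $P=\int P_p\,\nu(dp)$. By the strong law, $\nu$ is the $P$-law of the limiting frequencies within types, and is therefore unique. Thus $\nu\mapsto\int P_p\,\nu(dp)$ is an affine bijection from the probabilities on $\Theta$ onto $M_Q$. The extreme points correspond to the point masses.

For (c), pass to a further subsequence along which $p(n,t_n)$ converges in $\Theta$, and apply Theorem 1.1. □

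*Proof of Theorem 1.2:* Only the lower bound remains. The idea is that conditioning on $T_n$ makes disjoint blocks of observations negatively correlated, which no mixture of i.i.d. laws can do.

Since $\Theta$ is infinite, it contains distinct points $p,p'$ with the same support. The function $\log(p'_a/p_a)$ is not constant on that support. Center and scale it to get a function $h$ with mean $0$ and variance $1$ under $p$, and put $h=0$ elsewhere. Both $P_p$ and $P_{p'}$ have the kernels $Q_{n,t}$, so their likelihood ratio is a function of $T_n$. Hence, for every $n$, $\sum_{i\le n}h(X_i)$ is $P_p$-almost surely a function of $T_n$. Expectations below refer to $P_p$.

Put $m=\lfloor k/2\rfloor$ and $b=\lceil n/m\rceil$, so that $2\le b\le6n/k$. By (1.2), the law of the first $n$ observations under $Q_{bm,t}$ is a mixture of the $Q_{n,t'}$. Since $M_Q$ is convex, $\delta(n,k)\ge\delta(bm,k)$.

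Divide the first $bm$ observations into $b$ consecutive blocks of length $m$. Let $Z_l$ be the sum of $h$ over block $l$, divided by $\sqrt m$. Put $M^2=100\,(Eh(X_1)^4+3)$, and let $U_l$ be the point of $[-M,M]$ nearest to $Z_l$. Then
$$E(Z_l-U_l)^2\le EZ_l^4/M^2\le0.01,\qquad \operatorname{var}U_l\ge0.81.$$

Write $T=T_{bm}$. Given $T$, the $U_l$ are exchangeable and $\sum_lZ_l$ is constant. Therefore
$$E\operatorname{var}(U_1\mid T)+(b-1)\,E\operatorname{cov}(U_1,U_2\mid T)=\frac1b\,E\operatorname{var}\Big(\sum_l(U_l-Z_l)\Bigm|T\Big)\le0.01.$$
Also, $E(U_1\mid T)=E(b^{-1}\sum_lU_l\mid T)$ has variance at most $\operatorname{var}(U_1)/b$. So
$$E\operatorname{var}(U_1\mid T)\ge0.81\,(1-1/b)>0.4.$$
Consequently, under some $Q_{bm,t}$, the covariance of $U_1$ and $U_2$ is at most $-1/(3b)$.

Let $\theta$ be their common mean under this kernel, and put $f=(U_1-\theta)(U_2-\theta)$. This function depends only on the first $k$ observations, and $|f|\le4M^2$. Under an i.i.d. law, its expectation is a square. By Corollary 1.1(b), its expectation is therefore nonnegative under every $P\in M_Q$. Hence
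$$\delta(n,k)\ge\delta(bm,k)\ge\frac1{12M^2b}\ge\frac1{72M^2}\cdot\frac kn.\qquad\square$$
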